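\documentclass[12pt]{amsart}

\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}

\begin{document}

\title[Concentration of the size of FLL balls with radius one]{A short proof of concentration for the size of the fixed-length Levenshtein balls with radius one}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The fixed-length Levenshtein (FLL) ball with radius one centered at $\x \in \mathbb{Z}_m^n$ consists of the words obtained from $\x$ by one deletion and one insertion. Wang and Wang proved Gaussian tail bounds for its size when $\x$ is uniformly random, with separate calculations for $m=2$ and $m>2$. We give one short proof for all $m,n \ge 2$. It recovers their binary bounds exactly and improves their constant for $m>2$. The size of the ball and its mean are derived along the way, so that the only result quoted is the Azuma--Hoeffding inequality.
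\end{abstract}

\maketitle

\section{Introduction}\label{sec: intro}

Codes correcting insertions and deletions go back to Levenshtein~\cite{Leven66}. One obstacle in their study is that the size of an error ball varies with its center. This already happens for the \emph{fixed-length Levenshtein} (FLL) ball $L_1(\x)$, the set of words obtained from $\x \in \mathbb{Z}_m^n$ by deleting one symbol and inserting one symbol.

Sala and Dolecek~\cite{Sala13} expressed $|L_1(\x)|$ through the runs and the maximal alternating segments of $\x$, and Bar-Lev, Etzion, and Yaakobi~\cite{Barlev23} used that expression to study the extreme and average sizes. Building on both papers, Wang and Wang~\cite[Theorems 3.3 and 3.5]{WW22} proved explicit Gaussian tail bounds on the scale $n^{3/2}$ for a uniformly random center. They expose $\x$ symbol by symbol, compute the resulting martingale for $m=2$, estimate it from both sides for $m>2$, and then subtract consecutive terms. He and Ye~\cite{HY23} treated radius two and, according to~\cite[Section 3.E]{XSG25}, also gave a simple proof of concentration for radius one. We know that proof only through~\cite{XSG25}, so we cannot compare with it line by line. In~\cite{XSG25}, Xi, Sun, and Ge refine its approach and extend it to bursts. By restricting to a large set of typical words, they show that for some constant $C$ and all large $n$, a deviation above $C\sqrt{n^3\log n}$ has probability at most $3/n$. An estimate of that form does not imply the bounds of~\cite{WW22}, which hold with explicit constants for every $n>3$ and every deviation.

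In this paper, we prove those bounds in full by one argument for all alphabets. For $m,n\ge2$, $c>0$ and uniform $\x$, we show that $|L_1(\x)|$ exceeds its mean by $c(m-1)n\sqrt{n-1}$ or more with probability at most $e^{-2c^2}$, and likewise for the lower tail (see Theorem~\ref{thm: main} and Corollary~\ref{cor: WW}). We use the martingale of~\cite{WW22}, but we do not need to compute it. The size of the ball is a linear function of the indicators of \emph{all} alternating substrings, maximal or not. Exposing $x_k$ affects only the substrings that contain both positions $k-1$ and $k$, and their contribution is a geometric series. This observation replaces the splitting lemmas, the expectations involving maximal segments, and the appendix of estimates in~\cite{WW22}.

The linear formula itself (Lemma~\ref{lemma: ball size}) is not new. It is equivalent to the formula of~\cite{Sala13}, and it is a rearrangement of the case $b=1$ of~\cite[Theorem 3.3]{XSG25}, where it is also used to find the mean. Our contribution is a direct count that proves it, and its use in bounding the martingale steps.

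Section~\ref{sec: preliminaries} fixes the notation and derives the size of the ball and its mean. Section~\ref{sec: distribution} proves the tail bounds, and Section~\ref{sec: conclusion} contains closing comments.

\section{Preliminaries}\label{sec: preliminaries}

Throughout, $m,n \ge 2$ are integers, $\mathbb{Z}_m=\{0,\dots,m-1\}$, and
\[
  N=(m-1)n.
\]
For $\x = x_1\cdots x_n\in\mathbb{Z}_m^n$, write $\x_{[i,j]}=x_i\cdots x_j$. For $1\le i<j\le n$, put $A_{i,j}=1$ if $\x_{[i,j]}$ is \emph{alternating}, that is, of the form $abab\cdots$ with $a\ne b$, and put $A_{i,j}=0$ otherwise. No maximality is required. In particular, $A_{i,i+1}=1$ exactly when $x_i\ne x_{i+1}$.

\begin{definition}[FLL ball with radius one]
The ball $L_1(\x)$ is the set of all $\y\in\mathbb{Z}_m^n$ such that $\x$ and $\y$ can be made equal by deleting one symbol from each.
\end{definition}

We count the words in the ball by the first and the last position where they differ from $\x$. Looking at these two positions is a standard device; see, for example, \cite[Lemma 2.5]{XSG25}.

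\begin{lemma}[cf.~\cite{Sala13,XSG25}]\label{lemma: ball size}
Every $\x\in\mathbb{Z}_m^n$ satisfies
\begin{equation}\label{equ: ball size}
  |L_1(\x)| = 1+N+N\sum_{i=1}^{n-1}A_{i,i+1}-\sum_{1\le i<j\le n}A_{i,j}.
\end{equation}
\end{lemma}

\begin{proof}
The ball contains $\x$ and the $N$ words that differ from $\x$ in exactly one position. Any other word $\y \in \mathbb{Z}_m^n$ differs from $\x$ first at some position $i$ and last at some position $j>i$. We claim that $\y\in L_1(\x)$ if and only if
\[
  \text{(a)}\quad \y_{[i,j-1]}=\x_{[i+1,j]}
  \qquad\text{or}\qquad
  \text{(b)}\quad \y_{[i+1,j]}=\x_{[i,j-1]}.
\]
If (a) holds, delete $x_i$ and $y_j$; if (b) holds, delete $x_j$ and $y_i$. Conversely, suppose that deleting $x_p$ and $y_q$ makes the words equal. If $p\le q$, then $y_l=x_{l+1}$ for $p\le l<q$, and the words agree outside $[p,q]$. Hence $p\le i<j\le q$ and (a) holds. Symmetrically, $p\ge q$ gives (b).

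Now fix $i<j$ and count these words. Under (a), the requirement $y_i\ne x_i$ reads $x_{i+1}\ne x_i$, and the only free symbol is $y_j\ne x_j$. This gives $(m-1)A_{i,i+1}$ words. Likewise, (b) gives $(m-1)A_{j-1,j}$ words. Together, (a) and (b) determine $\y$, and they can both be met exactly when $x_i\ne x_{i+1}$ and $x_{l-1}=x_{l+1}$ for all $i<l<j$, that is, when $A_{i,j}=1$. So the pair $(i,j)$ contributes
\[
  (m-1)(A_{i,i+1}+A_{j-1,j})-A_{i,j}
\]
words. In the sum over all pairs, $A_{k,k+1}$ occurs $n-k$ times as $A_{i,i+1}$ and $k$ times as $A_{j-1,j}$. This yields Eq.~\eqref{equ: ball size}.
\end{proof}

\begin{example}
Let $m=2$ and $\x=0010$. The nonzero indicators are $A_{2,3}$, $A_{3,4}$ and $A_{2,4}$, so $|L_1(\x)|=1+4+4\cdot2-3=10$.
\end{example}

From now on, $\x$ is uniformly distributed on $\mathbb{Z}_m^n$. Whatever the first symbol of an alternating word is, there are $m-1$ choices for the second, and all later symbols are forced. Therefore, for $i<j$ and $0\le k\le n$,
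\begin{equation}\label{equ: conditional}
  \E{A_{i,j}\mid x_1,\dots,x_k}=
  \begin{cases}
    A_{i,j}, & \text{if } j<k,\\
    A_{i,k}\,m^{k-j}, & \text{if } i<k\le j,\\
    (m-1)\,m^{i-j}, & \text{if } k\le i.
  \end{cases}
\end{equation}
The case $k=0$ gives the mean found in~\cite{Barlev23}, in the corrected form of~\cite[Theorem 2.8]{WW22}.

\begin{corollary}\label{cor: mean}
The mean $\mu=\E{|L_1(\x)|}$ equals
\begin{equation}\label{equ: mean}
  \mu=n^2\left(m+\frac1m-2\right)-\frac nm+2+\frac{1-m^{1-n}}{m-1}.
\end{equation}
\end{corollary}

\begin{proof}
By Eq.~\eqref{equ: conditional}, $\sum_{i=1}^{j-1}\E{A_{i,j}}=1-m^{1-j}$. Hence Eq.~\eqref{equ: ball size} gives
\[
  \mu=1+N+N(n-1)\frac{m-1}{m}-\sum_{j=2}^n\left(1-m^{1-j}\right),
\]
which simplifies to Eq.~\eqref{equ: mean}.
\end{proof}

We quote one classical inequality, in the form that uses the range of each martingale step (see~\cite[Section 3]{McD98}).

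\begin{theorem}[Azuma--Hoeffding inequality]\label{thm: azuma}
Let $f\colon\mathbb{Z}_m^n\to\mathbb{R}$, and let $Z_k=\E{f(\x)\mid x_1,\dots,x_k}$ for $0\le k\le n$. Let $r_1,\dots,r_n\ge0$ be constants, not all zero. Suppose that for every $k\ge1$ and every fixed $x_1,\dots,x_{k-1}$, the values taken by $Z_k$ as $x_k$ varies lie in an interval of length $r_k$. Then for every $\lambda>0$, each of $\Pr(Z_n-Z_0\ge\lambda)$ and $\Pr(Z_n-Z_0\le-\lambda)$ is at most
\[
  \exp\left(\frac{-2\lambda^2}{r_1^2+\dots+r_n^2}\right).
\]
\end{theorem}

\section{The size distribution of the FLL balls with radius one}\label{sec: distribution}

We first prove a bound for all alphabets, and then read off the two theorems of~\cite{WW22}.

\subsection{The general case}

\begin{theorem}\label{thm: main}
Let $m,n\ge2$, let $\x$ be uniformly distributed on $\mathbb{Z}_m^n$, and let $\mu$ be the mean in Eq.~\eqref{equ: mean}. For every $c>0$,
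\[
  \Pr\left(|L_1(\x)|-\mu\ge c(m-1)n\sqrt{n-1}\right)\le e^{-2c^2}
\]
and
\[
  \Pr\left(|L_1(\x)|-\mu\le -c(m-1)n\sqrt{n-1}\right)\le e^{-2c^2}.
\]
\end{theorem}

\begin{proof}
Let $Z_k=\E{|L_1(\x)| \mid x_1,\dots,x_k}$, and apply Eq.~\eqref{equ: conditional} to each term of Eq.~\eqref{equ: ball size}. Only the middle case of Eq.~\eqref{equ: conditional} involves $x_k$. Hence $Z_1$ is constant, and for $k\ge2$ the variable $Z_k$ is a function of $x_1,\dots,x_{k-1}$ plus
\[
  Y_k=N A_{k-1,k}-\Biggl(\sum_{i=1}^{k-1}A_{i,k}\Biggr)\Biggl(\sum_{j=k}^{n}m^{k-j}\Biggr).
\]
Fix $x_1,\dots,x_{k-1}$. If $x_k=x_{k-1}$, then every $A_{i,k}$ vanishes and $Y_k=0$. Otherwise
\[
  N-2n\le Y_k\le N,
\]
because the first sum lies in $[0,n]$ and the second in $[0,2]$.

For $m\ge3$ we have $N\ge2n$, so all values of $Y_k$ lie in $[0,N]$. For $m=2$ there are just two choices of $x_k$, one giving $0$ and the other a number in $[-N,N]$. In both cases the values lie in an interval of length $N$. Now apply Theorem~\ref{thm: azuma} with $r_1=0$, $r_2=\dots=r_n=N$ and $\lambda=cN\sqrt{n-1}$.
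\end{proof}

\subsection{The binary and the $m$-ary bounds}

\begin{corollary}[{\cite[Theorems 3.3 and 3.5]{WW22}}]\label{cor: WW}
Let $n\ge2$ and $c>0$, and let $\x$ be uniformly distributed on $\mathbb{Z}_m^n$. The following hold for either choice of sign.
\begin{enumerate}
  \item If $m=2$, then $\mu=\frac{n^2}{2}-\frac n2-\frac1{2^{n-1}}+3$ and
  \[
    \Pr\left(\pm\bigl(|L_1(\x)|-\mu\bigr)\ge cn\sqrt{n-1}\right)\le e^{-2c^2}.
  \]
  \item If $m>2$, then $\mu$ is given by Eq.~\eqref{equ: mean} and
  \[
    \Pr\left(\pm\bigl(|L_1(\x)|-\mu\bigr)\ge c\Bigl(m+\frac1m\Bigr)n\sqrt{n-1}\right)\le e^{-c^2/2}.
  \]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is the case $m=2$ of Corollary~\ref{cor: mean} and Theorem~\ref{thm: main}. For part (2), use Theorem~\ref{thm: main} with $c/2$ in place of $c$. This gives the claim even with $m+\frac1m$ replaced by the smaller number $\frac{m-1}{2}$.
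\end{proof}

\begin{remark}
The simplification does not depend on the form of Theorem~\ref{thm: azuma}. For $k\ge2$, the variable $Z_{k-1}$ is the average of the $m$ possible values of $Z_k$, which we showed to differ by at most $N$. Hence
\[
  |Z_k-Z_{k-1}|\le\frac{m-1}{m}N=\Bigl(m+\frac1m-2\Bigr)n.
\]
This equals the bound $n/2$ of~\cite{WW22} for $m=2$, and is below their bound $(m+\frac1m)n$ for $m>2$. So Corollary~\ref{cor: WW} also follows from the version of Azuma's inequality used there.
\end{remark}

\begin{remark}\label{remark: sharp}
For $m=2$, the constant $2$ in the exponent cannot be increased. Indeed, the last sum in Eq.~\eqref{equ: ball size} is nonnegative with mean less than $n$, so after division by $n^{3/2}$ it tends to $0$ in mean. The first sum is binomial with parameters $n-1$ and $\frac12$. By the central limit theorem, both probabilities in Theorem~\ref{thm: main} tend to $1-\Phi(2c)$ as $n\to\infty$, where $\Phi$ is the standard normal distribution function. Since $1-\Phi(2c)=e^{-(2+o(1))c^2}$ as $c\to\infty$, no bound $e^{-Kc^2}$ with $K>2$ holds for all $n$ and $c$.
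\end{remark}

\section{Conclusion}\label{sec: conclusion}

Once $|L_1(\x)|$ is written in terms of all alternating substrings, its mean and its tail bounds for a uniform center both come from Eq.~\eqref{equ: conditional}. The resulting proof covers all $m,n\ge2$ and contains both theorems of Wang and Wang. By Remark~\ref{remark: sharp}, the constant in the exponent is optimal for $m=2$; we make no such claim for $m>2$. It would be interesting to know whether a similar expansion gives equally short proofs for larger radii.

\end{document}
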